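# A Short Regret Proof for Acquisition Weighted Bayesian Optimization using Shifted Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Oh, Bondesan, Gavves and Welling for the batch acquisition method LAW. We move the first point of every batch to the end of the preceding batch. A single posterior variance then controls all the points of a shifted batch, and the bound can be read off one Gram determinant. The argument treats GP-UCB and EST together and uses neither a telescoping sum nor entropy. It also yields a slightly stronger bound, which stays finite when the ratio of the weights is unbounded.

## 1 Introduction

In scheduling, routing and structure learning, one searches a large finite set for a configuration whose cost is expensive to measure. Batch Bayesian optimization (BO) shortens this search by measuring several configurations at once.

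Oh et al. [1] proposed LAW for this purpose. It selects the first point of a batch by an acquisition function, and the other points by the posterior variance weighted with acquisition values. Their main result [1, Thm. 3.6] bounds the batch cumulative regret. Its proof follows Contal et al. [4] and rests on seven lemmas, four of which are quoted from earlier work.

In this work we derive the theorem from the "base times height" formula for a Gram determinant and the Gaussian tail bound. The simplification comes from how the queries are grouped. In the earlier proofs, each batch involves the uncertainties of two different rounds, which must be separated afterwards. A shifted batch involves only one. The whole proof is in Supp. Subsec. A.1 and invokes no result from the BO literature.

## 2 Preliminaries

We write $[B]=\{1,\dots,B\}$. Throughout, $\mathcal X$ is a finite set and $K\le 1$ is a positive semidefinite kernel on $\mathcal X$.

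### 2.1 Batch Bayesian Optimization

The objective is $f\sim\mathcal{GP}(0,K)$, with minimum $f^*$. In round $t$ we choose $x_{t,1},\dots,x_{t,B}$ and then observe $f$ at these points with independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The data from the first $t$ rounds is $\mathcal D_t$. The batch cumulative regret is

$$R_T^{(B)}=\sum_{t=1}^T\min_{b\in[B]}\big(f(x_{t,b})-f^*\big).$$

### 2.2 Posterior Variance and Information Gain

The posterior variance after a sequence $X$ of queries is

$$K(x,x\mid X)=K(x,x)-K(x,X)\big(K(X,X)+\sigma^2I\big)^{-1}K(X,x).$$

We denote it by $\sigma^2_{t-1,b}(x)$ when $X$ consists of all queries chosen before $x_{t,b}$. Given $\mathcal D_{t-1}$, the value $f(x)$ is normal with variance $\sigma^2_{t-1,1}(x)$, and we denote its mean by $\mu_{t-1}(x)$. The maximum information gain is

$$\gamma_n=\max_{X\in\mathcal X^n}\tfrac12\log\det\big(I+\sigma^{-2}K(X,X)\big).$$

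## 3 Method

### 3.1 Batch Acquisition using LAW

**Definition 3.1 (LAW [1]).** Let $w$ be an increasing function with $0<w_-\le w\le w_+<\infty$, and let $a_t$ be an acquisition function computed from $\mathcal D_{t-1}$. With ties broken by a fixed rule, LAW chooses

$$x_{t,1}=\arg\max_x a_t(x),\qquad x_{t,b}=\arg\max_x\; w(a_t(x))^2\,\sigma^2_{t-1,b}(x)\quad(2\le b\le B).\tag{1}$$

Fix $\delta\in(0,1)$. Two acquisition functions are considered.

**GP-UCB.** Here $a_t(x)=\beta_t^{1/2}\sigma_{t-1,1}(x)-\mu_{t-1}(x)$, and

$$\beta_t=2\log\frac{|\mathcal X|\,\pi^2((t-1)B+1)^2}{6\delta},\qquad \eta_T=2\beta_T^{1/2}.$$

**EST.** Here $a_t(x)=(\hat m_t-\mu_{t-1}(x))/\sigma_{t-1,1}(x)$, where $\hat m_t$ is an estimate of $f^*$ computed from $\mathcal D_{t-1}$. This definition presupposes positive variances. For a nondecreasing sequence $\pi_t>0$ with $\sum_t\pi_t^{-1}\le1$, put

$$\nu_t=\min_x\frac{\mu_{t-1}(x)-\hat m_t}{\sigma_{t-1,1}(x)},\qquad \zeta_t=\Big(2\log\frac{\pi_t^2}{2\delta}\Big)^{1/2},\qquad \eta_T=\max_{t\le T}\nu_t+\zeta_T.$$

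### 3.2 Regret Analysis

**Definition 3.2.** With $q=(w_-/w_+)^2$, the *effective batch size* is $B_w=1+(B-1)q$.

**Theorem 3.3.** *Run LAW with GP-UCB or EST and any batch size $B\ge1$. Let $\ell=\log(1+\sigma^{-2})$ and $C_1=36/\ell$. With probability at least $1-\delta$, the following holds for every $T\ge1$ (for EST, every $T$ such that $\hat m_t\le f^*$ for all $t\le T$):*

$$\frac{R_T^{(B)}}{T}\le\frac{\eta_T}{T}+\eta_T\sqrt{\frac{2}{\ell}\cdot\frac{\gamma_{TB}}{TB_w}}.\tag{2}$$

*In particular,*

$$\frac{R_T^{(B)}}{T}\le\frac{\eta_T}{T}+\eta_T\,\frac{w_+}{w_-}\sqrt{C_1\frac{\gamma_{TB}}{TB}}.\tag{3}$$

*Proof.* See Supp. Subsec. A.1. ∎

**Remark 3.4.** Inequality (3) is Theorem 3.6 of [1]. We have made explicit four conventions on which the proof in [1] also depends.

1. For EST, the condition $\hat m_t\le f^*$ is a hypothesis of [3, Lemma 3.3], which [1] quotes without repeating the hypothesis. It cannot be dropped (Example B.1).
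2. The maximum defining $\gamma_n$ allows repeated points, as in [1, Supp. B.1]. This is also necessary (Example B.3).
3. Points already chosen within a batch count as noisy observations in $\sigma_{t-1,b}$, as in [1, Supp. A.1].
4. The sequence $\pi_t$ is nondecreasing, as is the recommended choice $\pi^2t^2/6$. The proof in [1] uses this to replace $\zeta_t$ by $\zeta_T$. For other sequences, both proofs give the bound with $\max_{t\le T}\zeta_t$ in place of $\zeta_T$.

**Remark 3.5.** The proof in [1] also supports the constant 2 in place of 36. The gain in (2) is that $qB$ is replaced by $B_w\ge\max\{1,qB\}$. Thus (2) stays finite as $w_+/w_-\to\infty$. In contrast to what [1, Rmk. 3.9] suggests, a bound on this ratio is not needed for the average batch regret to vanish.

**Remark 3.6.** For $X\in\mathcal X^n$, the matrix $K(X,X)$ has rank at most $|\mathcal X|$ and trace at most $n$. Hence $2\gamma_n\le|\mathcal X|\log(1+\sigma^{-2}n)$. The simple regret is at most $R_T^{(B)}/T$, so under (2) it vanishes whenever $\eta_T=O(\sqrt{\log T})$. This applies in particular to kernels on permutations.

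## 4 Related work

The sequential analysis is due to Srinivas et al. [2]. From it we take the confidence interval argument and the idea of bounding posterior variances by a log-determinant before applying Cauchy–Schwarz. Wang et al. [3] introduced EST and observed that it is GP-UCB with an adaptive parameter, which is why the two can be treated together. They also use Bernoulli's inequality as we do. The determinant formula is classical. It appears in terms of entropy in [2, Lemma 5.3], and its interpretation by volumes is standard for determinantal point processes [8].

The closest analyses are those of Contal et al. [4], Kathuria et al. [5] and Oh et al. [1]. Comparing the later points of a batch with the first point of the next batch is the idea of [4, Lemma 2], and its weighted form is [1, Lemma A.1]. We keep this comparison and prove it in one line. Our contribution is the regrouping, which removes the summation argument that follows the comparison in these works (see Supp. Subsec. A.2).

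Nava et al. [6] adapt the technique of [4] to the expected regret of Thompson sampling. More recently, Takeno and Iwazaki [7] bound the regret of all queries of batched Thompson sampling, at the cost of an additive term that grows with the batch size. These results concern other algorithms and do not give (3).

## 5 Conclusion

After the batch boundaries are shifted by one query, the regret bound of LAW follows from one determinant inequality and one confidence interval. The same computation shows that the first point of a batch counts fully towards the batch size in the bound, while each later point counts $(w_-/w_+)^2$.

### 5.1 Limitations

Like [1], we assume that the maximizations in (1) are exact, and we use only the range of $w$. The bound is therefore best for constant weights, and it does not explain the empirical benefit of weighting.

---

# Supplementary Material

## A Regret Analysis

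Let $u_t=\sigma_{t-1,1}(x_{t,1})$ be the posterior standard deviation of the first point of round $t$. The proof has two steps.

1. Bound $\sum_t u_t$ by one determinant, using shifted batches.
2. Bound the regret of round $t$ by $\eta_Tu_t$.

### A.1 Proof of the regret bound

We begin with the classical determinant formula.

**Lemma A.1.** *For $X=(z_1,\dots,z_n)\in\mathcal X^n$, let $v_j(x)=K(x,x\mid z_1,\dots,z_{j-1})$. Then $1\ge v_1(x)\ge\dots\ge v_n(x)\ge0$ for every $x$, and*

$$\det\big(I+\sigma^{-2}K(X,X)\big)=\prod_{j=1}^n\big(1+\sigma^{-2}v_j(z_j)\big).$$

*Proof.* Write $K(x,x')=\langle\phi(x),\phi(x')\rangle$. Put $g_j=\phi(z_j)+\sigma e_j$, where the $e_j$ are orthonormal and orthogonal to every $\phi(x)$. The $g_j$ have Gram matrix $K(X,X)+\sigma^2I$.

By the formula for an orthogonal projection, $v_j(x)$ is the squared distance from $\phi(x)$ to $\operatorname{span}(g_1,\dots,g_{j-1})$. This gives the inequalities. The squared distance from $g_j$ to the same span is $v_j(z_j)+\sigma^2$, and the Gram determinant is the product of these squared heights. ∎

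*Proof of Theorem 3.3.*

**Step 1.** For $2\le t\le T$, consider the *shifted batch*

$$x_{t-1,2},\ \dots,\ x_{t-1,B},\ x_{t,1}.$$

Its last point has variance $u_t^2$ when it is chosen. Each of the other points won the maximization (1) against the candidate $x_{t,1}$, whose variance at that earlier time was at least $u_t^2$. Hence

$$\sigma^2_{t-2,b}(x_{t-1,b})\ \ge\ q\,\sigma^2_{t-2,b}(x_{t,1})\ \ge\ q\,u_t^2\qquad(2\le b\le B).\tag{4}$$

Apply Lemma A.1 to the $TB$ queries in the order in which they were chosen. The shifted batches occupy disjoint positions in this sequence, and every remaining factor is at least 1. Using Bernoulli's inequality, $1+\sigma^{-2}s\ge(1+\sigma^{-2})^s=e^{\ell s}$ for $s\in[0,1]$, we get

$$e^{2\gamma_{TB}}\ \ge\ \prod_{t=2}^T\big(1+\sigma^{-2}u_t^2\big)\big(1+\sigma^{-2}qu_t^2\big)^{B-1}\ \ge\ \exp\Big(\ell B_w\sum_{t=2}^Tu_t^2\Big).\tag{5}$$

Since $u_1\le1$, Cauchy–Schwarz gives, on every run of the algorithm,

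$$\sum_{t=1}^Tu_t\le1+\sqrt{\frac{2T\gamma_{TB}}{\ell B_w}}.\tag{6}$$

**Step 2.** Let $(\lambda_t,c_t)$ be $(\beta_t^{1/2},\beta_t^{1/2})$ for GP-UCB and $(\nu_t,\zeta_t)$ for EST. Consider the inequalities

$$\mu_{t-1}(x_{t,1})-\lambda_tu_t\ \le\ f^*\ \le\ f(x_{t,1})\ \le\ \mu_{t-1}(x_{t,1})+c_tu_t.\tag{7}$$

Condition on $\mathcal D_{t-1}$, which fixes $x_{t,1}$, and use $P(N(0,1)>c)\le\frac12e^{-c^2/2}$ for $c\ge0$.

- For EST, the left end of (7) equals $\hat m_t$, so the first inequality is the condition in the theorem. The last inequality fails with probability at most $\frac12e^{-\zeta_t^2/2}=\delta/\pi_t^2\le\delta/\pi_t$.
- For GP-UCB, the left end equals $\min_x\big(\mu_{t-1}(x)-\beta_t^{1/2}\sigma_{t-1,1}(x)\big)$. So (7) holds unless $|f(x)-\mu_{t-1}(x)|>\beta_t^{1/2}\sigma_{t-1,1}(x)$ for some $x$. This has probability at most $|\mathcal X|e^{-\beta_t/2}\le6\delta/(\pi^2t^2)$.

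In both cases the failure probabilities sum over $t\ge1$ to at most $\delta$. Outside these failures, for every $T$ in the theorem and every $t\le T$, (7) gives

$$0\le f(x_{t,1})-f^*\le(\lambda_t+c_t)u_t\le\eta_Tu_t.$$

For EST this also shows $\eta_T\ge0$, because $u_1>0$. Summing over $t$ and applying (6) proves (2). Finally, (3) follows from $B_w\ge qB$. ∎

### A.2 Difference to the existing analysis

In [1, 4], the points are grouped by their actual batches. Batch $t$ is then compared with $u_t+(B-1)u_{t+1}$, which mixes two rounds. These comparisons are added and re-indexed, leaving a boundary term $(B-1)(u_{T+1}-u_1)$ to be estimated [1, Lemma A.4]. Oh et al. point out that earlier proofs wrongly discarded this term. The resulting sum of $TB$ standard deviations is then converted into a sum of $TB$ variances, and that sum into a mutual information [1, Lemma A.7].

A shifted batch depends on $u_t$ alone, so it enters the determinant directly. The single line (5) replaces both lemmas, and no boundary term arises. Lemma A.1 is an identity for every sequence of points, so the adaptivity of the queries needs no discussion in Step 1. The interval (7) replaces the four confidence lemmas quoted in [1].

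## B Conventions in the Theorem

This section supports Remark 3.4 and is not used in the proof of Theorem 3.3. Below, $Z\sim N(0,1)$.

### B.1 The estimate of the optimum

Without the condition $\hat m_t\le f^*$, the bound (3) can fail, even for the estimate $\hat m_t=\mathbb E[f^*\mid\mathcal D_{t-1}]$ proposed in [3].

**Example B.1.** Let $\mathcal X=\{1,2\}$, $f(1)=Z$ and $f(2)=-Z/2$. Take $w\equiv1$, $T=1$, $\pi_t=\pi^2t^2/6$ and $\delta=10^{-3}$. Then $\nu_1=-\hat m_1=3/(2\sqrt{2\pi})<0.6$ and $\zeta_1<3.8$.

EST selects point 1. Its posterior variance is always four times that of point 2, so the whole batch consists of point 1, and $R_1^{(B)}=\frac32\max(Z,0)$. Since $\gamma_B=\frac12\log(1+\sigma^{-2}B)$, the right side of (3) is below $4.5$ for large $B$. Thus (3) fails with probability at least $P(Z>3)>0.0013>\delta$.

For this estimate and $B\ge2$, doubling the first term repairs the bound. The proof controls the largest posterior variance, as in the analysis of uncertainty sampling [9].

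**Proposition B.2.** *Run LAW with EST, $B\ge2$, $\pi_t=\pi^2t^2/6$ and $\hat m_t=\mathbb E[f^*\mid\mathcal D_{t-1}]$. With probability at least $1-\delta$, (3) holds for all $T$ with $2\eta_T/T$ in place of $\eta_T/T$.*

*Proof.* Let $s_t=\max_x\sigma_{t-1,1}(x)$. In (4), use a point attaining $s_t$ as the candidate. Keeping only the first $B-1$ points of each shifted batch in (5) gives $\ell q(B-1)\sum_{t=2}^Ts_t^2\le2\gamma_{TB}$.

We use Gaussian concentration [10, Thm. 5.6] in the following form. The maximum of finitely many jointly Gaussian variables, each of variance at most $v^2$, exceeds its mean by more than $cv$ with probability at most $e^{-c^2/2}$, for $c\ge0$.

Given $\mathcal D_{t-1}$, the regret $\max_x\big(f(x_{t,1})-f(x)\big)$ is such a maximum, with $v=2s_t$ and mean $\nu_tu_t\ge0$. Except with probability $2\delta/\pi_t^2$, it is therefore at most $\nu_tu_t+2\zeta_ts_t$, which is at most $2\eta_Ts_t$ for $T\ge t$. These probabilities sum to $4\delta/5$. Cauchy–Schwarz and $B-1\ge B/2$ now give

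$$R_T^{(B)}\le2\eta_T+\eta_T\sqrt{\frac{16\,T\gamma_{TB}}{\ell qB}}.\qquad∎$$

### B.2 Repeated points in the information gain

**Example B.3.** Suppose $\gamma_n$ were a maximum over sets of $n$ distinct points. Take GP-UCB with $B=1$, $w\equiv1$ and $\delta=0.1$. Let $\mathcal X=[T]$, $f(1)=Z$, and $f=0$ elsewhere. Then $\gamma_T=\ell/2$, and the right side of (3) is $\eta_T(1/T+\sqrt{18/T})$, which does not depend on $\sigma$.

Fix $T$ so that this is below 1, and let $\sigma\to\infty$. For each $t\le T$ we have $\sigma_{t-1,1}(1)\to1$ and $\mu_{t-1}(1)\to0$ in probability. With probability tending to 1, every query is therefore point 1, and $R_T^{(B)}/T=\max(Z,0)$. Since $P(Z>1)>0.15$, the bound (3) would fail with probability greater than $\delta$ for large $\sigma$.
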